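\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{question}{Question}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\kl}{\operatorname{kl}}

\title{How good must the base model be?\\ The exact limits of inference-time alignment with unknown rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A base model answers every prompt acceptably with probability at least $\gamma$. A learner sees labeled responses and must then select among fresh samples from the model. We determine the best accuracy that it can guarantee, for every class of binary rewards and every $\gamma$. Each class has an \emph{alignment spectrum}, a closed set of values of zero-sum games, and the best accuracy is $\gamma$ rounded up to the next point of this set. The threshold above which the error can be made arbitrarily small is always one of $0,\frac12,\frac23,\frac34,\ldots$, or $1$. It is located by a hierarchy of combinatorial dimensions, and it determines the exact exponential rate at which the error falls with the number of test-time samples. The learnability theorem of Hanneke, Wang and Xu is the case of threshold $0$. The same accuracy is optimal whether the learner receives one noisy comparison per prompt or any bounded amount of arbitrary feedback. Finally, weak alignment implies strong alignment in polynomial time: a learner that slightly improves every model of accuracy $1-1/q$ can be converted into one that makes every model of accuracy above $1-1/(q-1)$ nearly perfect.
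\end{abstract}

\section{Introduction}
Inference-time alignment improves a frozen generative model by sampling several responses and returning one of them. How much this achieves depends on the quality of the model and on what is known about the reward. With a perfect verifier, any positive success probability can be amplified to near certainty. With no verifier but a unique correct answer, majority voting does the same for a model that is right more than half of the time \cite{selfconsistency}. Most tasks lie between these cases. Many responses are acceptable, and data reveal some aspects of the reward but not others.

Hanneke, Wang and Xu \cite{HWX} introduced a PAC model of this situation. The reward is an unknown member of a class $\R$, and the base model, or reference policy, is accepted with probability at least $\gamma$ on every prompt. They proved that the error can be driven to zero \emph{for all $\gamma>0$} exactly when the alignment dimension of $\R$ is finite. This is a demanding condition. It fails for a rubric with just two linear criteria whose pass marks vary with the prompt (Example~\ref{ex:rubric}). For such a class, their theorem says that a model of accuracy $1/2$ cannot always be made perfect. It does not say whether a model of accuracy $0.51$ or $0.99$ can, or whether a model of accuracy $0.4$ can be improved at all. The underlying weak-to-strong question is therefore still open.

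\begin{question}\label{q:main}
Given a reward class and a base model of accuracy $\gamma$, what is the highest accuracy that learning and selection can guarantee?
\end{question}

We answer Question~\ref{q:main} exactly for every binary reward class. Uncertainty about the rewards of a few responses defines a zero-sum game: the learner picks a response, and an adversary picks one of the possible reward patterns. The \emph{alignment spectrum} of $\R$ consists of the values near which $\R$ contains arbitrarily many independent games. Our main theorem states that the optimal accuracy is the smallest point of the spectrum that is at least $\gamma$. For instance, if all that is known is that each prompt has at most two correct answers, then a model of accuracy $0.35$ can be raised to exactly $2/5$, one of accuracy $0.51$ to exactly $2/3$, and one of accuracy $0.67$ to $1$.

We make three further contributions. First, the last step of this staircase can occur only at a point $1-1/h$ with $h$ an integer. At that point no gain can be guaranteed, and just above it the error can be made arbitrarily small. We identify $h$, bound the sample complexity from both sides, and find the exact error exponent in the number of test-time samples. Second, the same thresholds govern efficient learners, through a black-box boosting theorem in the spirit of Schapire's \cite{schapire}. Third, the optimal accuracy is the same for very weak and very strong feedback. With no feedback at all it is given by a second spectrum, so the two spectra measure exactly what reward labels are worth.

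\section{Preliminaries}\label{sec:prelim}
We use the model of \cite{HWX}. Let $\X$ be a prompt space, $\Y$ a response space, and $\R\subseteq\{0,1\}^{\X\times\Y}$ a reward class. A response is \emph{accepted} if its reward is $1$ and \emph{rejected} otherwise. To exclude trivial classes, we assume that some reward accepts one response and rejects another on some prompt. We make the usual measurability assumptions, which hold automatically for countable $\X$ and $\Y$.

A \emph{slate} is a tuple $z=(x,y_1,\ldots,y_k)$. Its \emph{pattern} under $r$ is $r(z)=(r(x,y_j))_{j\le k}\in\{0,1\}^k$. We write $|a|$ for the number of ones in a pattern $a$. An \emph{instance} consists of a target $r^*\in\R$, a prompt distribution $\D_X$ and a reference policy $\piref$. It has \emph{coverage $\gamma$} if
\[
\Pr_{Y\sim\piref(\cdot|x)}\big(r^*(x,Y)=1\big)\ge\gamma\qquad\text{for $\D_X$-almost every $x$.}
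\]
A random slate consists of $X\sim\D_X$ and $k$ independent draws from $\piref(\cdot|X)$. A learner receives $m$ independent slates with their patterns under $r^*$. It then selects, possibly at random, one response from a fresh unlabeled slate $Z$. Its \emph{accuracy} is the overall probability that this response is accepted.

\begin{definition}[\textbf{Optimal accuracy}]
For $\gamma\in(0,1)$, let
\[
V_k(\gamma)=\sup_{m,\ \mathrm{learner}}\ \ \inf_{\text{instances of coverage }\gamma}\ \mathrm{accuracy},
\qquad V(\gamma)=\sup_k V_k(\gamma).
\]
We call $\R$ \underline{learnable at $\gamma$} if $V(\gamma)=1$.
\end{definition}

\begin{remark}
By Markov's inequality, $V(\gamma)=1$ is equivalent to the PAC requirement that, for all $\epsilon,\delta$, some finite $k$ and $m$ give test error at most $\epsilon$ with probability $1-\delta$. Alignment learnability in \cite{HWX} asks for this at every $\gamma$. Returning the first response shows that $V(\gamma)\ge\gamma$. Like other PAC quantities, $V$ is a worst-case guarantee, and individual instances may allow more.
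\end{remark}

\subsection{Main results}
For a nonempty $F\subseteq\{0,1\}^n$, the minimax theorem gives
\begin{equation}\label{eq:value}
\val(F):=\max_{p}\min_{a\in F}\langle p,a\rangle=\min_{\mu}\max_{j\in[n]}\E_{a\sim\mu}[a_j],
\end{equation}
where $p$ ranges over distributions on $[n]$ and $\mu$ over distributions on $F$.

\begin{definition}[\textbf{Alignment spectrum}]
A \underline{game} is a pair $(u,F)$, where $u=(x,y_1,\ldots,y_n)$ is a slate of any length and $F\subseteq\{0,1\}^n$ is nonempty. Its value is $\val(F)$. Games $(u_1,F_1),\ldots,(u_d,F_d)$ are \underline{shattered} by $\R$ if, for every choice of $a_1\in F_1,\ldots,a_d\in F_d$, some $r\in\R$ has $r(u_i)=a_i$ for all $i$. Repetitions of prompts, responses and games are allowed.

For an interval $I$, let $d_I\in\{0,1,\ldots,\infty\}$ be the supremum of the $d$ such that $\R$ shatters $d$ games with values in $I$. The \underline{alignment spectrum} of $\R$ is
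\[
\Sigma=\big\{s\in[0,1]:\ d_{[s-\eta,s+\eta]}=\infty\text{ for every }\eta>0\big\}.
\]
\end{definition}

The spectrum is closed. It contains $0$ and $1$, because a game with a single realizable pattern can be repeated. For a closed set $S\subseteq[0,1]$ containing $1$, write $\lceil\gamma\rceil_S=\min\{s\in S:s\ge\gamma\}$.

\begin{theorem}[\textbf{Optimal accuracy}]\label{thm:spectrum}
For every reward class and every $\gamma\in(0,1)$,
\[
V(\gamma)=\lceil\gamma\rceil_\Sigma .
\]
\end{theorem}

Theorem~\ref{thm:upper} below gives a polynomial sample bound for approaching this value. Whether the value is $1$ is decided by a single sequence of games.

\begin{definition}[\textbf{Higher alignment dimensions}]
Let $O_q\subseteq\{0,1\}^q$ be the set of patterns with exactly one zero, so that $\val(O_q)=1-1/q$. The \underline{$q$-th alignment dimension} $d_q$ is the supremum of the $d$ such that $\R$ shatters $d$ games with pattern set $O_q$. Set
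\[
h=\sup\{q:d_q=\infty\}\in\{1,2,\ldots,\infty\},\qquad \gamma_c=1-1/h .
\]
\end{definition}

We have $\infty=d_1\ge d_2\ge d_3\ge\cdots$, as one sees by deleting the last response of each game and the pattern that rejects it. The alignment dimension of \cite{HWX} is $d_2$. Below, $\kl(\cdot\|\cdot)$ is the binary relative entropy in nats.

\begin{theorem}[\textbf{Critical coverage}]\label{thm:threshold}
Let $\gamma\in(0,1)$ and $q=\lceil1/(1-\gamma)\rceil$.
\begin{enumerate}
\item[(i)] $\R$ is learnable at $\gamma$ if and only if $d_q<\infty$, that is, if and only if $\gamma>\gamma_c$. If $2\le h<\infty$, then $V(\gamma_c)=\gamma_c$.
\item[(ii)] Suppose $d_q<\infty$, and put $\Delta=\gamma-1+1/(q-1)>0$. Test error $\epsilon$ is achieved with probability $1-\delta$ using
\[
k=O\Big(\frac{\log(2/\epsilon)}{\Delta^2}\Big),\qquad
m=O\Big(\frac{q^2(d_q+1)}{\epsilon}\log\frac{qk(d_q+1)}{\epsilon}\log\frac2\delta\Big).
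\]
Conversely, guaranteeing accuracy $1-1/(2q)$ requires $mk^2\ge d_q/(2q^2)$.
\item[(iii)] If $\gamma>\gamma_c$, then $1-V_k(\gamma)=\exp\big(-k\kl(\gamma_c\|\gamma)+O(\sqrt k)\big)$ as $k\to\infty$. The implied constant depends only on $h$ and $\gamma$.
\end{enumerate}
\end{theorem}

The characterization in \cite{HWX} is the statement that $\gamma_c=0$ if and only if $d_2<\infty$. For $h=1$, the exponent in (iii) is that of a perfect verifier. For $h=2$, it is that of a majority vote between two answers.

The next result concerns running time. Prompts and responses are treated as objects that can be copied and tested for equality at unit cost.

\begin{theorem}[\textbf{Weak alignment implies strong alignment}]\label{thm:boost}
Let $q\ge2$ be an integer and $\alpha,\Delta>0$. Suppose that a learner $\mathcal W$ uses $m_0\ge1$ slates of size $k_0$, trains and selects in time $\tau$, and has accuracy at least $1-1/q+\alpha$ on every instance of coverage $1-1/q$. Then a learner using $\mathcal W$ as a black box achieves test error $\epsilon$, with probability $1-\delta$, on every instance of coverage $1-1/(q-1)+\Delta$. Its sample size, slate size and expected running time are polynomial in $\tau,m_0,k_0,q,1/\alpha,1/\Delta,1/\epsilon$ and $\log(1/\delta)$.
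\end{theorem}

With $q=2$, an efficient method that always raises $50\%$ to $51\%$ yields an efficient method that always raises $1\%$ to $99\%$. Example~\ref{ex:onebad} shows that the numbers $1-1/q$ are the only coverages at which a guaranteed gain implies learnability.

Finally, we vary the feedback. A \emph{$B$-bit learner} may draw prompts from $\D_X$, and a bounded number of responses from $\piref$ at prompts of its choice. Before seeing the test slate, it adaptively asks $B$ arbitrary binary questions about $r^*$. Each answer depends only on the question, on $r^*$, and on independent noise. An ordinary learner is an $mk$-bit learner. Let $\Sigma_0\supseteq\Sigma$ be the closure of the set of values of single games shattered by $\R$.

\begin{theorem}[\textbf{The value of feedback}]\label{thm:feedback}
Let $\gamma\in(0,1)$.
\begin{enumerate}
\item[(i)] Accuracy arbitrarily close to $\lceil\gamma\rceil_\Sigma$ can be guaranteed when each training slate is labeled only by one Bradley--Terry comparison of two random responses.
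\item[(ii)] For finite $B$, no $B$-bit learner guarantees more than $\lceil\gamma\rceil_\Sigma$.
\item[(iii)] The supremum of the accuracies guaranteed by $0$-bit learners is $\lceil\gamma\rceil_{\Sigma_0}$.
\end{enumerate}
\end{theorem}

Besides standard concentration and information inequalities, we use the following bound for exponential weights \cite[Theorem 2.2]{CBL}. Over $T$ rounds with $E$ experts and arbitrary gains in an interval of length $R$, the total weighted gain of the algorithm is at least that of the best expert minus
\begin{equation}\label{eq:hedge}
R\sqrt{(T/2)\ln E}.
\end{equation}

\section{Related works}
\paragraph{Inference-time alignment.}
Analyses of Best-of-$N$ usually start from a reward estimate of given quality \cite{huang,sriraman}. The closest work to ours is \cite{HWX}, which supplies the model, the dimension $d_2$, and the idea of pooling shattered pairs into one reference policy. Li et al.\ \cite{li} showed that one reward bit per prompt suffices when $d_2<\infty$ and unlabeled responses can be drawn. Both papers prove impossibility at coverage $1/2$ when $d_2=\infty$. They leave open learnability above $1/2$, and the optimal accuracy when it is below $1$.

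\paragraph{Learning with multiple correct answers.}
Hanneke, Mansouri, Pour, Shaeiri and Wang \cite{HMPSW} characterize when the error can vanish in PAC learning with set-valued targets. For finite label spaces they use product-shattered families of sets with no common label, together with a transductive counting rule. Our shattering of games is of the same product type, and Lemma~\ref{lem:list} is a list-valued rule of the same kind. Their model has no reference policy, so coverage thresholds do not arise in it. The idea of counting shattered sets comes from the disambiguation argument of Alon, Hanneke, Holzman and Moran \cite{AHHM}, and our weights correspond to the Karpovsky--Milman lemma \cite{KM}. Retaining the configurations that are shattered arbitrarily often is analogous to the independence tuples of Kerr and Li \cite{KL}.

\paragraph{Boosting.}
Discrete thresholds are known in multiclass boosting \cite{BDMM}. Bressan et al.\ \cite{dice} show that a cost-sensitive weak learner can be boosted to the next of finitely many game values determined by the loss. That result is the closest in form to Theorem~\ref{thm:spectrum}. There the weak object is a learning algorithm, which can be rerun on reweighted data. Here it is a fixed sampler, and the thresholds depend on the reward class. In Theorem~\ref{thm:boost}, the middle step is standard boosting with sample compression \cite{FS,LW,BDMM}. The reductions on either side of it are specific to alignment.

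\paragraph{Centerpoints and threshold circuits.}
Lemma~\ref{lem:helly} is the usual Helly-type argument for centerpoints; see \cite{AG} for centerpoints that must belong to the given point set. Passing from one fault among $q$ to a fraction of faults below $1/(q-1)$ is familiar from player emulation and threshold circuits \cite{HM,KP}. Lemma~\ref{lem:peel} achieves this with a quadratic number of adaptive calls.

\section{Examples}
Throughout this section $\X$ is infinite. Given a family $\mathcal C$ of subsets of $\Y$, the \emph{free class} over $\mathcal C$ consists of all rewards whose accepted set at each prompt belongs to $\mathcal C$. Any game shattered by a free class can be copied to infinitely many prompts, so $\Sigma=\Sigma_0$.

\subsection{The optimal accuracy can have many steps, or none}
\begin{example}\label{ex:few}
Let $\Y$ be infinite, and take the free class over the sets of size at most $\ell$, where $\ell\in\{1,2\}$.
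\end{example}
Merging repeated responses does not change the value of a game. For $\ell=1$, the patterns are then unit vectors or zero, so the positive values are the numbers $1/n$ and $V(\gamma)=1/\lfloor1/\gamma\rfloor$. For $\ell=2$, a positive value is the reciprocal of the fractional vertex cover number of a graph, possibly with some vertices forced to have weight one. This number is a multiple of $1/2$ \cite{NT}, and it equals $n/2$ for the $n$-cycle. Hence $V(\gamma)=2/\lfloor2/\gamma\rfloor$.

\begin{example}\label{ex:halfplanes}
Take the free class over the halfplanes in $\Y=\mathbb R^2$.
\end{example}
Place $n$ responses on a circle. The $n$ cyclic intervals of length $j$ form a game of value $j/n$, since the uniform strategies of both players guarantee this number. Thus $\Sigma=[0,1]$ and $V(\gamma)=\gamma$ for all $\gamma$.

\subsection{A guaranteed gain does not always imply learnability}
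\begin{example}\label{ex:onebad}
Let $\Y=[q]$, and take the free class over the sets of size $q-1$.
\end{example}
A shattered game on $j$ distinct responses has value $1-1/j$ if each response is rejected by some pattern, and value $1$ otherwise. So $\Sigma=\{0,\frac12,\ldots,1-\frac1q,1\}$. For $1-\frac1{q-1}<\gamma<1-\frac1q$ we get $\gamma<V(\gamma)<1$.

\subsection{Labels and a good base model can both be necessary}
\begin{example}\label{ex:rubric}
Let $2\le c\le\ell$ and $\Y=\mathbb R^\ell$. A reward is specified by criteria $w_1,\ldots,w_c\in\mathbb R^\ell$ and arbitrary pass marks $t_1,\ldots,t_c:\X\to\mathbb R$. It accepts $(x,y)$ if $\langle w_i,y\rangle\ge t_i(x)$ for all $i$.
\end{example}
We claim that $h=c$. Take $w_i=e_i$ and the responses $-e_1,\ldots,-e_c$. Setting $t_j(x)=0$ and all other pass marks to $-1$ rejects only $-e_j$. The index $j$ can be chosen separately at each prompt, so $d_c=\infty$.

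Now suppose that $d$ games with pattern set $O_{c+1}$ are shattered. If a response is the only rejected one in its game, it is the strict minimizer there of some $\langle w_i,\cdot\rangle$. So once all within-game comparisons under all criteria are fixed, at most $c^d$ of the $(c+1)^d$ choices of patterns can occur. By Sauer's lemma for homogeneous halfspaces, these comparisons have at most $(dc(c+1)+1)^{c\ell}$ outcomes. Therefore $(1+1/c)^d\le(dc(c+1)+1)^{c\ell}$, which gives $d_{c+1}=O(c^2\ell\log(c\ell))$.

This class is not alignment learnable in the sense of \cite{HWX}. It also shatters each single game of Example~\ref{ex:halfplanes}, so $\Sigma_0=[0,1]$ and no method without labels guarantees any gain. Nevertheless it is learnable at every $\gamma>1-1/c$, with polynomially many samples by \eqref{eq:error} below. With five criteria, no gain can be guaranteed for a model of accuracy $0.80$, while a model of accuracy $0.81$ can be made nearly perfect.

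\section{Proof of Theorem~\ref{thm:spectrum}}\label{sec:proof}
The value of a game plays two roles. It is the best accuracy of a selector that does not know the pattern. It is also the best coverage of a reference policy that reveals nothing about the pattern. Many independent games of value $s$ therefore give a model of accuracy $s$ that cannot be improved. In the other direction, we learn a list of patterns for the test slate that contains no small game with value in a gap of the spectrum. Coverage forces the value of the list into the gap or above it, and so it must lie above.

\subsection{Learning a list of reward patterns}
For $L\subseteq\{0,1\}^k$ and $J\in[k]^N$, let $L|_J\subseteq\{0,1\}^N$ be the set of restrictions of the patterns in $L$ to the positions in $J$. Let $\F$ be a collection of sets $F\subseteq\{0,1\}^N$, each with $2\le|F|\le N$. We call $L$ \emph{$\F$-free} if there are no $F\in\F$ and $J\in[k]^N$ with $F\subseteq L|_J$.

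\begin{lemma}\label{lem:list}
Suppose that $\R$ shatters no $d+1$ games with pattern sets in $\F$. There is a deterministic rule that is given slates $z_1,\ldots,z_n$ in advance and, in round $t$, uses $r^*(z_1),\ldots,r^*(z_{t-1})$ to output an $\F$-free list $L_t\subseteq\{0,1\}^k$. For every $r^*\in\R$, the number of \emph{misses}, meaning rounds with $r^*(z_t)\notin L_t$, is at most
\[
M_n:=Nd\ln\big(nk^N|\F|+1\big).
\]
The rule changes its state only after a miss.
\end{lemma}

\begin{proof}
Let $\mathcal G=[n]\times[k]^N\times\F$. Regard $G=(t,J,F)\in\mathcal G$ as the game on the positions $J$ of $z_t$ with pattern set $F$, and give it weight $w(G)=1/(|F|-1)$. For $S\subseteq\mathcal G$ let $w(S)=\prod_{G\in S}w(G)$. For $H\subseteq\R$ define
\[
\Phi(H)=\sum_{S\subseteq\mathcal G\text{ shattered by }H}w(S),
\]
where the empty set is shattered exactly when $H\ne\emptyset$. The function $\Phi$ is monotone, and $1\le\Phi(H)\le(|\mathcal G|+1)^d$ for nonempty $H$.

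Fix $G=(t,J,F)$, let $f=|F|$, and for $b\in F$ let $H^b=\{r\in H:r(z_t)|_J=b\}$. We claim that
\begin{equation}\label{eq:split}
\sum_{b\in F}\Phi(H^b)\le(f-1)\Phi(H).
\end{equation}
No $H^b$ shatters a set containing $G$. Consider a set $S\not\ni G$ shattered by at least one $H^b$, and hence by $H$. If at most $f-1$ of the classes $H^b$ shatter it, then it contributes at most $(f-1)w(S)$ to the left side. If all of them do, then $H$ also shatters $S\cup\{G\}$, and the contribution is $fw(S)=(f-1)\big(w(S)+w(S\cup\{G\})\big)$. Summing over $S$ proves \eqref{eq:split}.

The rule maintains a class $H$, initially $\R$, and outputs
\[
L_t=\Big\{a\in\{0,1\}^k:\ \Phi\big(\{r\in H:r(z_t)=a\}\big)>(1-1/N)\,\Phi(H)\Big\}.
\]
If $F\subseteq L_t|_J$ for some $F\in\F$, then monotonicity and $f\le N$ give $\Phi(H^b)>(1-1/f)\Phi(H)$ for every $b\in F$. This contradicts \eqref{eq:split}, so $L_t$ is $\F$-free.

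After a miss, replace $H$ by $\{r\in H:r(z_t)=r^*(z_t)\}$. This keeps $r^*$ in $H$ and multiplies $\Phi(H)$ by at most $1-1/N\le e^{-1/N}$. Hence there are at most $N\ln\Phi(\R)\le M_n$ misses.
\end{proof}

\subsection{The minimax selection procedure}
Figure~\ref{fig:procedure} turns the lists into a learner. Its parameters are $\F$ and a cutoff $\theta\in[0,1)$.

\begin{figure}[ht]
\fbox{\parbox{0.96\linewidth}{
\textbf{Training:} Store the $m$ labeled slates, set $n=m+1$, and draw $t$ uniformly from $[n]$.

\smallskip
\textbf{Inference:}
\begin{enumerate}
\item Insert the test slate at position $t$ among the training slates.
\item Run the rule of Lemma~\ref{lem:list} up to round $t$, and let $K=\{a\in L_t:|a|>\theta k\}$.
\item If $K\ne\emptyset$, select a position from a distribution $p$ that maximizes $\min_{a\in K}\langle p,a\rangle$. Otherwise select the first position.
\end{enumerate}}}
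\caption{The minimax selection procedure.}\label{fig:procedure}
\end{figure}

\begin{lemma}\label{lem:procedure}
Assume the hypothesis of Lemma~\ref{lem:list}. Suppose that $\val(K)\ge\beta$, where $\beta\le1$, for every nonempty $\F$-free set $K\subseteq\{a\in\{0,1\}^k:|a|>\theta k\}$. Then on every instance the procedure has accuracy at least
\[
\beta-\Pr\big(|r^*(Z)|\le\theta k\big)-\frac{M_{m+1}}{m+1}.
\]
\end{lemma}

\begin{proof}
After the insertion, the $n$ slates are i.i.d.\ and independent of $t$. So round $t$ is a miss with probability at most $M_n/n$. If it is not a miss and $|r^*(Z)|>\theta k$, then $r^*(Z)\in K$. The set $K$ is $\F$-free because $L_t$ is. The selected response is then accepted with probability $\langle p,r^*(Z)\rangle\ge\val(K)\ge\beta$.
\end{proof}

\subsection{Upper bound}
The value of any game is approximated by a subgame of bounded size. This is a two-sided form of the sampling argument of Lipton and Young \cite{LY}.

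\begin{lemma}\label{lem:sparse}
Let $\eta\in(0,1)$ and $N=\lceil2\eta^{-2}\ln(2/\eta)\rceil$. For every nonempty $K\subseteq\{0,1\}^k$ there are $J\in[k]^N$ and a nonempty $F\subseteq K|_J$ with $|F|\le N$ and $|\val(F)-\val(K)|\le\eta$.
\end{lemma}

\begin{proof}
Let $v=\val(K)$, and let $p$ and $\mu$ be optimal in \eqref{eq:value}. Independently draw $N$ positions from $p$ and $N$ patterns from $\mu$, and form the resulting $N\times N$ matrix with the patterns as rows. By Hoeffding's inequality, a given row has average below $v-\eta$ with probability at most $e^{-2N\eta^2}$. The same bound holds for a given column having average above $v+\eta$. Since $2Ne^{-2N\eta^2}\le6\eta^{-3}(\eta/2)^4<1$, some outcome avoids all these events. Let $F$ be its set of rows. The uniform strategies on the columns and on the rows show that $v-\eta\le\val(F)\le v+\eta$.
\end{proof}

\begin{theorem}\label{thm:upper}
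Let $\gamma\le\beta$ and $\eta>0$ be such that $I=[\gamma-2\eta,\beta+\eta]\subseteq(0,1)$ and $d_I<\infty$. For every $\epsilon\in(0,1)$, accuracy $\beta-\epsilon$ can be guaranteed at coverage $\gamma$ with
\[
k=\Big\lceil\frac{\ln(2/\epsilon)}{2\eta^2}\Big\rceil,\qquad m=\widetilde O\Big(\frac{d_I+1}{\eta^6\epsilon}\Big),
\]
where $\widetilde O$ hides factors polylogarithmic in $d_I$, $1/\eta$ and $1/\epsilon$.
\end{theorem}

\begin{proof}
Take $\theta=\gamma-\eta$ and $N$ as in Lemma~\ref{lem:sparse}. Let $\F$ consist of all nonempty $F\subseteq\{0,1\}^N$ with $|F|\le N$ and $\val(F)\in I$. A single pattern has value $0$ or $1$, so each such $F$ has at least two patterns. Also $|\F|\le2^{N^2}$, and Lemma~\ref{lem:list} applies with $d=d_I$.

Let $K$ be as in Lemma~\ref{lem:procedure}. The uniform distribution on $[k]$ shows that $\val(K)>\gamma-\eta$. If $\val(K)\le\beta$, then Lemma~\ref{lem:sparse} gives a member of $\F$ inside some $K|_J$, which is impossible. Thus $\val(K)>\beta$.

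By Hoeffding's inequality, $\Pr(|r^*(Z)|\le\theta k)\le e^{-2k\eta^2}\le\epsilon/2$. Finally, $M_n=O\big(Nd_I(N^2+N\ln k+\ln n)\big)$, so the stated $m$ makes $M_{m+1}/(m+1)\le\epsilon/2$. Lemma~\ref{lem:procedure} completes the proof.
\end{proof}

We deduce that $V(\gamma)\ge s:=\lceil\gamma\rceil_\Sigma$. This is immediate if $s=\gamma$. Otherwise take any $\beta\in[\gamma,s)$. Since $\Sigma$ is closed, for small $\eta$ the interval $I=[\gamma-2\eta,\beta+\eta]$ lies in $(0,1)$ and misses $\Sigma$. By compactness, $I$ is covered by finitely many intervals $I'$ with $d_{I'}<\infty$. Subsequences of shattered sequences are shattered, so $d_I\le\sum_{I'}d_{I'}<\infty$. Theorem~\ref{thm:upper} gives $V(\gamma)\ge\beta$, and we let $\beta$ tend to $s$.

\subsection{Lower bound}\label{sec:lower}
Given slates $u_1,\ldots,u_d$ with prompts $x_1,\ldots,x_d$, and a distribution $p_i$ on the positions of each $u_i$, define the \emph{pooled} prompt distribution and policy as follows. The prompt is $x_i$ for a uniform $i\in[d]$. To respond to $x$, draw an index $i$ uniformly among those with $x_i=x$, draw a position from $p_i$, and output that response of $u_i$. On other prompts the policy is fixed arbitrarily. In a random slate, the index behind each response is marginally uniform on $[d]$.

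\begin{lemma}\label{lem:lower}
Let $(u_i,F_i)_{i\le d}$ be shattered games with values in $[v_-,v_+]$ and optimal strategies $p_i,\mu_i$. Use the pooled prompt distribution and policy. Draw $a_i\sim\mu_i$ independently, and let $r^*$ be a fixed reward realizing $\mathbf a=(a_1,\ldots,a_d)$. Every resulting instance has coverage $v_-$. On average over $\mathbf a$, any $B$-bit learner selecting among $k$ responses has accuracy at most
\[
v_++\sqrt{kB/(2d)},
\]
even if it knows the games and the pooled policy.
\end{lemma}

\begin{proof}
Coverage holds because $\langle p_i,a\rangle\ge v_-$ for every $a\in F_i$.

The prompt distribution and policy do not depend on $\mathbf a$. So the learner's coins, together with the randomness behind all its draws other than the test slate, form a variable $\omega$ independent of $\mathbf a$. Let $T$ consist of $\omega$ and the $B$ answers. Since the $a_i$ are independent, their mutual informations with $T$ satisfy
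\[
\sum_i\mathsf I(a_i;T)\le\mathsf I(\mathbf a;T)=\mathsf I(\mathbf a;T\mid\omega)\le B\ln2 .
\]
Let $\nu_i(T)$ be the total variation distance between $\mu_i$ and the law of $a_i$ given $T$. Pinsker's inequality gives $\sum_i\E[\nu_i^2]\le B/2$.

Let $i_1,\ldots,i_k$ be the indices behind the test responses. These indices and the corresponding positions are independent of $(\mathbf a,T)$. Condition on them and on $T$, which determines the learner's choice. By the optimality of $\mu_{i_j}$, the $j$-th response is accepted with conditional probability at most $v_++\nu_{i_j}$. So the accuracy is at most
\[
v_++\E\max_j\nu_{i_j}\le v_++\Big(\sum_{j=1}^k\E[\nu_{i_j}^2]\Big)^{1/2}\le v_++\sqrt{kB/(2d)}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Let $s\ge\gamma$. Suppose that $s\in\Sigma$ and $B<\infty$, or that $s\in\Sigma_0$ and $B=0$. Then no $B$-bit learner guarantees accuracy greater than $s$ at coverage $\gamma$.
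\end{theorem}

\begin{proof}
Suppose that the learner draws at most $Q$ responses in total, including the $k$ test responses. Fix $0<\eta<\min\{\gamma,1-\gamma\}$. Choose $d$ shattered games with values in $[s-\eta,s+\eta]$ such that $kB/(2d)\le\eta^2$. In the first case $d$ can be arbitrarily large, and in the second $d=1$ suffices. Lemma~\ref{lem:lower} gives an instance of coverage $\gamma-\eta>0$ on which the accuracy is at most $s+2\eta$.

Modify its policy so that, on each pooled prompt, it outputs a fixed accepted response with probability $\zeta=\eta/(1-\gamma)$ and otherwise behaves as before. The new coverage is at least $(1-\zeta)(\gamma-\eta)+\zeta\ge\gamma$. The two executions of the learner can be coupled to agree except with probability $Q\zeta$. The accuracy on the new instance is thus at most $s+2\eta+Q\zeta$, which tends to $s$ as $\eta\to0$.
\end{proof}

Taking $s=\lceil\gamma\rceil_\Sigma$ and $B=mk$ completes the proof of Theorem~\ref{thm:spectrum}.

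\section{Proof of Theorem~\ref{thm:threshold}}
\subsection{Upper bound}
\begin{lemma}\label{lem:helly}
Let $q\ge2$, and let $K\subseteq\{0,1\}^k$ be nonempty and $\{O_q\}$-free. If every pattern in $K$ has fewer than $k/(q-1)$ zeros, then some position equals $1$ in all of them.
\end{lemma}

\begin{proof}
Otherwise, take a minimal subfamily $a^1,\ldots,a^t$ whose zero sets cover $[k]$. Counting zeros gives $t\ge q$. By minimality, each $a^i$ has a position $j_i$ at which it is the only member of the subfamily equal to zero. The restrictions of $a^1,\ldots,a^q$ to $(j_1,\ldots,j_q)$ form $O_q$, a contradiction.
\end{proof}

Take any $q\ge2$ with $d_q<\infty$, and run the procedure with $N=q$, $\F=\{O_q\}$ and $\theta=1-1/(q-1)$. By Lemma~\ref{lem:helly}, Lemma~\ref{lem:procedure} applies with $\beta=1$. On every instance, the expected error is therefore at most
\begin{equation}\label{eq:error}
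\Pr\Big(Z\text{ has at least }\frac{k}{q-1}\text{ rejected responses}\Big)+\frac{q\,d_q\ln\big((m+1)k^q+1\big)}{m+1}.
\end{equation}
This learner does not need to know $\gamma$. At coverage $1-1/(q-1)+\Delta$, the first term is at most $e^{-2k\Delta^2}$. This proves sufficiency in (i).

For (ii), choose $k$ and the sample size so that \eqref{eq:error} is at most $\epsilon/8$, and train $\lceil\log_2(2/\delta)\rceil$ independent selectors. By Markov's inequality, with probability $1-\delta/2$ one of them has error at most $\epsilon/4$. Keep the selector with the fewest errors on $O(\epsilon^{-1}\log(2/\delta))$ further slates. Multiplicative Chernoff bounds show that its error is at most $\epsilon$, with total probability $1-\delta$. This gives the stated $m$.

For (iii), take $q=h+1$ in \eqref{eq:error} and let $m\to\infty$. The Chernoff bound gives
\[
1-V_k(\gamma)\le\Pr\big(\mathrm{Bin}(k,1-\gamma)\ge k/h\big)\le e^{-k\kl(\gamma_c\|\gamma)}.
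\]

\subsection{Lower bound}
Let $q=\lceil1/(1-\gamma)\rceil$, so that $\gamma\le1-1/q$. If $d_q=\infty$, then $1-1/q\in\Sigma$ and $V(\gamma)\le1-1/q<1$. Moreover, $d_q<\infty$ is equivalent to $q>h$, and hence to $\gamma>\gamma_c$. If $2\le h<\infty$, then $\gamma_c\in\Sigma$ and so $V(\gamma_c)=\gamma_c$. This proves (i).

Applying Lemma~\ref{lem:lower} to $d_q\ge1$ games with pattern set $O_q$, with $B=mk$, bounds the accuracy by $1-1/q+\sqrt{mk^2/(2d_q)}$. This proves the converse in (ii).

It remains to bound the error from below in (iii). If $h=1$, use one prompt and a policy that is rejected with probability exactly $1-\gamma$. The whole slate is rejected with probability $(1-\gamma)^k=e^{-k\kl(0\|\gamma)}$.

Let $h\ge2$, and fix $k$, $m$ and a learner. Take the construction of Lemma~\ref{lem:lower} for $d$ games with pattern set $O_h$, where $p_i$ and $\mu_i$ are uniform. Call its policy $\pi$. Let $\pi_{\mathbf a}$ choose the index in the same way, and then give probability $1-\gamma$ to the rejected position and $\gamma/(h-1)$ to each other position. This policy has coverage $\gamma$.

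Consider a hybrid experiment in which the learner is trained under $\pi_{\mathbf a}$ and tested under $\pi$. A learner that knows the games can simulate each labeled training response by asking for the $h$ bits of one $a_i$. So Lemma~\ref{lem:lower} applies with $B=mkh$, and for large $d$ the hybrid error is at least $3/(4h)$. The number $b$ of rejected test responses is $\mathrm{Bin}(k,1/h)$. By Chebyshev's inequality, $b>k/h+2\sqrt k$ with probability at most $1/(4h)$. Thus with probability at least $1/(2h)$ the learner errs and $b\le k/h+2\sqrt k$.

Given $\mathbf a$, the likelihood ratio of the test indices and positions under $\pi_{\mathbf a}$ relative to $\pi$ is
\[
\Big(\frac{\gamma}{\gamma_c}\Big)^{k-b}\Big(\frac{1-\gamma}{1-\gamma_c}\Big)^{b}
=e^{-k\kl(\gamma_c\|\gamma)-\lambda(b-k/h)},\qquad
\lambda=\ln\frac{\gamma(1-\gamma_c)}{\gamma_c(1-\gamma)}>0 .
\]
Hence, for some $\mathbf a$, the learner trained and tested under $\pi_{\mathbf a}$ has error at least
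\[
\frac1{2h}\,e^{-k\kl(\gamma_c\|\gamma)-2\lambda\sqrt k}.
\]
This bound does not depend on $m$, and (iii) follows.

\section{Proof of Theorem~\ref{thm:boost}}
A \emph{judge} receives a slate of size $q$ and names one position. It \emph{errs} if the named response is the only rejected response in the slate. So it can err only on \emph{critical} slates, those with exactly one rejected response. We extract a weak judge from $\mathcal W$, boost it, and use the resulting judges to select from a large slate.

\subsection{Learning a weak judge}
Put $\rho=\alpha/(2k_0)$ and $d=\lceil m_0k_0/\rho\rceil$.

\begin{lemma}\label{lem:weak}
Let $P$ be any distribution on critical slates. From $d-1$ labeled draws from $P$, one can construct a randomized polynomial-time judge that errs on a fresh draw with overall probability at most $1/q-\rho$.
\end{lemma}

\begin{proof}
Insert the fresh slate at a uniform position $i_0\in[d]$ among the labeled ones. The resulting slates $u_1,\ldots,u_d$ are i.i.d.\ and independent of $i_0$. Pool them as in Section~\ref{sec:lower}, with every $p_i$ uniform. Together with $r^*$, this is an instance of coverage $1-1/q$.

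Train $\mathcal W$ on a sample from this instance, giving label $1$ to any response drawn from index $i_0$. Choose $j_0\in[k_0]$ uniformly. Form a test slate with prompt $x_{i_0}$, whose $j_0$-th response comes from a uniform position of $u_{i_0}$ and whose other responses come from the pooled policy. If $\mathcal W$ selects $j_0$, name that position of $u_{i_0}$. Otherwise, or if $\mathcal W$ exceeds its time bound, name an independent uniform position.

Suppose first that all training labels were correct, and condition on the pool. Given the prompt $x_{i_0}$, the index $i_0$ is uniform among the indices with that prompt. So for each value of $j_0$ the test slate is an ordinary random slate of the pooled instance, independent of the training sample. Consequently $j_0$ is independent of the slate and of the choice made by $\mathcal W$. The named response is accepted with probability at least
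\[
\frac1{k_0}\Big(1-\frac1q+\alpha\Big)+\Big(1-\frac1{k_0}\Big)\Big(1-\frac1q\Big)=1-\frac1q+2\rho .
\]
The actual labels are correct unless one of the $m_0k_0$ training responses has index $i_0$. This has probability at most $m_0k_0/d\le\rho$.
\end{proof}

All random choices in this construction can be made from one seed. It consists of the at most $\tau$ coins of $\mathcal W$ and polynomially many uniform integers modulo $(\max\{d,q\})!$. So there are $e^{\Lambda}$ seeds, with $\Lambda$ polynomial. Fixing the seed and the $d-1$ examples gives a deterministic judge, defined on all slates of size $q$.

\subsection{Boosting the judge}
\begin{lemma}\label{lem:strong}
For any distribution on slates of size $q$ labeled by $r^*$, a judge with error at most $\epsilon'$ can be learned with probability $1-\delta'$. The sample size and expected time are polynomial in $\tau,m_0,k_0,q,1/\alpha,1/\epsilon'$ and $\log(1/\delta')$.
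\end{lemma}

\begin{proof}
Draw $n$ labeled slates. If none is critical, return a fixed judge. Otherwise run exponential weights for $T=\lfloor2\rho^{-2}\ln n\rfloor+1$ rounds, with the critical examples as experts. In each round, apply Lemma~\ref{lem:weak} to the current weights, and redraw the examples and the seed until the judge has weighted error at most $1/q-\rho/2$. By Markov's inequality, each attempt succeeds with probability at least $\rho/2$. An expert gains $1$ if this judge errs on it, and $0$ otherwise.

By \eqref{eq:hedge}, on each critical example the rejected position is named by a fraction at most $1/q-\rho/2+\sqrt{\ln n/(2T)}<1/q$ of the $T$ judges. Some position is named by a fraction at least $1/q$. So the plurality vote of the judges makes no error on the sample.

The plurality judge is determined by $T(d-1)$ sample indices and $T$ seeds. For fixed indices and seeds, it is independent of the remaining examples. A union bound shows that the output has error above $\epsilon'$ with probability at most $(1+n^{Td}e^{T\Lambda})(1-\epsilon')^{n-Td}$. Since $T=O(\rho^{-2}\log n)$, this is at most $\delta'$ for a polynomial $n$.
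\end{proof}

\subsection{Selection by peeling}
Given a slate of size $k$, start with $U=[k]$ and repeat the following while $|U|\ge q$.
\begin{enumerate}
\item Set $C=U$.
\item While $|C|\ge q$, present the first $q$ elements of $C$ to a judge, and delete from $C$ the element that it names.
\item Remove from $U$ the $q-1$ elements left in $C$. Call them a \emph{layer}.
\end{enumerate}
At the end, return the first element of $U$. The number of calls depends only on $k$ and $q$, and is at most $k^2$.

\begin{lemma}\label{lem:peel}
If no call errs and fewer than $k/(q-1)$ responses are rejected, then the returned response is accepted.
\end{lemma}

\begin{proof}
A call that does not err cannot delete the last rejected element of $C$. So whenever $U$ contains a rejected response, the next layer contains one too. If the returned response were rejected, every layer and the final set $U$ would contain a rejected response. These are $\lceil k/(q-1)\rceil$ disjoint sets, a contradiction.
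\end{proof}

Take $k=\lceil\ln(2/\epsilon)/(2\Delta^2)\rceil$. Since the calls are adaptive, we train a separate judge for each one, as in forward training \cite{RB}. With the first $t-1$ judges fixed, run the first $t-1$ calls on fresh labeled slates. This produces i.i.d.\ labeled examples from the distribution that call $t$ will face at test time. Train the $t$-th judge on them by Lemma~\ref{lem:strong}, with $\epsilon'=\epsilon/(2k^2)$ and $\delta'=\delta/k^2$.

With probability $1-\delta$, every judge has error at most $\epsilon'$. In that case some call errs on the test slate with probability at most $\epsilon/2$. By Hoeffding's inequality, the test slate has at least $k/(q-1)$ rejected responses with probability at most $\epsilon/2$. Lemma~\ref{lem:peel} now proves Theorem~\ref{thm:boost}.

\section{Proof of Theorem~\ref{thm:feedback}}
Theorem~\ref{thm:lower} gives (ii) and the impossibility half of (iii). Two learners remain to be described.

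\subsection{Learning from one comparison per prompt}
For a training slate with pattern $a$, the learner sees independent uniform positions $j,j'\in[k]$ and a bit $\xi$. With $\sigma$ the logistic function and $c=\sigma(1)-1/2>0$,
\[
\Pr(\xi=1\mid j,j')=\sigma(a_j-a_{j'})=\tfrac12+c\,(a_j-a_{j'}).
\]
Give a distribution $p$ on $[k]$ the gain $(k/c)(\xi-\frac12)p_j$. This is linear in $p$, lies in an interval of length $k/c$, and has mean $\langle p,a\rangle-|a|/k$. So the expected difference between the gains of two distributions equals the difference between their rewards.

We use the expert construction of \cite{BPS}. Fix the $n=m+1$ unlabeled slates. A \emph{script} specifies at most $M_n$ rounds and a pattern for each, so there are at most $(n2^k+1)^{M_n}$ scripts. Each script defines an expert. It runs the rule of Lemma~\ref{lem:list}, updates $H$ exactly as the script says, and in each round plays the distribution prescribed by Figure~\ref{fig:procedure}. The script that records the true misses reproduces the fully supervised procedure. This script depends only on the slates and $r^*$.

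Run exponential weights on these experts with the gains above, and play the weighted average of their distributions. As before, insert the test slate at a uniform round, so that only earlier comparisons are needed. Taking expectations in \eqref{eq:hedge}, the accuracy is at least that of the fully supervised procedure minus
\[
\frac kc\sqrt{\frac{M_n\ln(n2^k+1)}{2n}} .
\]
For fixed $k$ and $\F$ we have $M_n=O(\log n)$, so this tends to zero. This proves (i).

\subsection{Selecting without feedback}
If $\gamma\in\Sigma_0$, return the first response. Otherwise choose $\theta\in(0,\gamma)$ with $[\theta,\gamma]\cap\Sigma_0=\emptyset$. On the test slate $Z$, play a maximin strategy for
\[
K=\{r(Z):r\in\R,\ |r(Z)|>\theta k\}.
\]
With probability at least $1-e^{-2k(\gamma-\theta)^2}$, we have $r^*(Z)\in K$. Then $(Z,K)$ is a shattered game, so $\val(K)\in\Sigma_0$. The uniform strategy shows that $\val(K)>\theta$, and hence $\val(K)\ge\lceil\gamma\rceil_{\Sigma_0}$. Letting $k\to\infty$ proves (iii).

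\section{Discussion}
For binary rewards, selection without labels rounds the accuracy of the base model up to $\Sigma_0$, and selection with labels rounds it up to $\Sigma$. The role of training data is to remove the points of $\Sigma_0\setminus\Sigma$. A point of $\Sigma$ cannot be crossed, in the worst case, with more data, richer feedback or more test-time samples. Crossing it requires a better base model. We close with three questions that our results do not settle.

\subsection{Efficient learning below the critical coverage}
Theorem~\ref{thm:boost} is a polynomial-time counterpart of the last step of the staircase. The procedure behind the other steps is statistically efficient, but it counts shattered sets. It would be useful to reduce those steps to a natural supervised problem as well. The optimal trade-off between $m$ and $k$ for a given class is also open.

\subsection{The possible spectra}
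Theorems~\ref{thm:spectrum} and~\ref{thm:threshold} imply that a spectrum with a point in $(1-\frac1{q-1},1)$ contains all of $\frac12,\frac23,\ldots,1-\frac1q$. Which closed sets are spectra? Each further constraint would be a boosting theorem valid for every reward class.

\subsection{Synthesizing a response}
Our lower bounds use the requirement that the output belong to the slate. In Example~\ref{ex:halfplanes} no selector guarantees a gain. However, a centerpoint of the sampled responses is accepted whenever more than two thirds of them are. So a learner that may write a new response can be strictly stronger, and its optimal accuracy remains to be determined.

\section*{AI disclosure}
The results and text of this paper were produced by an AI system, Claude.

\end{document}
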